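\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\U{{\mathcal U}}
\def\Ss{{\mathcal S}}
\def\eps{\varepsilon}
\def\uh{\hat{u}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Limits of Convex Penalties for Continuous Hands-off Control\\ with State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how sparse a control can be obtained when the CLOT norm
is replaced by an arbitrary convex penalty, for a sampled single-input linear
plant with convex state constraints. Let $h$ be the sampling period, and
require successive control values to differ by at most $\eta$, where $h/\eta$
is small. We show that an $L^1$ norm with sawtooth weights, restricted to such
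controls, gives a support length within $O((h/\eta)^{1/3})$ of the true minimum
for all constraints with a given margin of strict feasibility. We then prove
that this order is optimal: if the constraints may vary with time and the
penalty is chosen before them, no convex penalty does better on the double
integrator. In this setting the best guaranteed excess support is of order
$h^{1/6}$ at the continuity rate $\eta=\sqrt h$ stated for CLOT control, and of
order $h^{1/3}$ when no continuity is required. The unequal weights matter even
for a fixed Euclidean ball. For each horizon $T\ge20$ we give a stable normal
plant of order two and a ball constraint for which, when $h$ is small, the
LASSO, elastic net and CLOT controls are all active for at least $T-18$ time
units, while the sawtooth control is active for at most $1+o(1)$.
\end{abstract}

\section{Introduction}

Sparse solutions of linear equations are usually sought by minimizing a convex
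penalty in place of the number of nonzero entries. Three such penalties are
\begin{equation}\label{eq:three}
 \|u\|_1,\qquad \|u\|_1+\lambda\|u\|_2^2,\qquad \|u\|_1+\lambda\|u\|_2,
\end{equation}
known as LASSO \cite{Tib}, the elastic net (EN) \cite{ZH} and CLOT (Combined
$L$-One and Two) \cite{ACV}. The last two give up some sparsity so that similar
variables receive similar values.

In control, sparsity means that the actuator rests most of the time. The
\emph{maximum hands-off control} of \cite{NQN} reaches the origin with a bounded
input of least support length. Without state constraints, it is found by LASSO
when the plant is normal, that is, controllable with a nonsingular state
matrix. It is in general discontinuous. Challapalli, Nagahara and Vidyasagar
\cite{CNV} use the CLOT norm to obtain a continuous substitute. They sample
with period $h$, confine the state to a Euclidean ball, and state that
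successive values of the CLOT control differ by $O(\sqrt h)$. In their
simulations it is sparser than the EN control and sometimes almost as sparse as
the LASSO control. The continuous-time CLOT control is studied in \cite{NCCV}.

These comparisons are among convex penalties, and do not tell us how far any of
them is from the sparsest control that obeys the state constraint. It is known
that LASSO can fail for plants that are not normal \cite{CNQR}, and that
suitable nonconvex penalties are exact in the absence of state constraints
\cite{Ike}. The recent method of \cite{GADNC} handles state constraints, but
takes the $L^1$ norm itself as the objective; see \cite{Survey} for a survey of
the area. In the related theory of lossless convexification, the number of
samples at which a relaxation fails is bounded in \cite{LEA}, while the
guarantee for general convex state constraints in \cite{Mal} requires that they
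be active only at isolated times. A relaxed control can also be rounded
afterwards, with a state error $O(h)$ \cite{SBD}. Lower bounds for whole classes
of convex penalties are known in regression \cite{CM}, but we know of none for
hands-off control.

In the present paper, we determine how far the approach of \cite{CNV} can be
taken by changing the penalty. Let $\eta$ bound the difference between
successive control values, and let $h/\eta$ be small. For convex state
constraints with a fixed margin of strict feasibility, one linear program with
sawtooth weights comes within $O((h/\eta)^{1/3})$ of the least support length
(Theorem~\ref{thm:upper}). This covers the strictly feasible ball constraints of
\cite{CNV}. Our main result is the matching lower bound for time-varying
constraints on the double integrator (Theorem~\ref{thm:lower}). It holds for
every convex penalty that is chosen before the constraints, even one that
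couples all the samples and depends on the plant and the initial state. We
also show, in exactly the setting of \cite{CNV}, that all three penalties
\eqref{eq:three} can have sparsity density close to one when the sawtooth
penalty has density close to zero (Theorem~\ref{thm:example}).

The sections are arranged as follows. Sections~\ref{sec:form}
and~\ref{sec:disc} describe the control problem and its sampled version, and
Section~\ref{sec:state} adds the state constraints. Section~\ref{sec:limit}
states the upper and lower bounds, Section~\ref{sec:example} gives the example,
and Section~\ref{sec:concl} concludes. The proofs are in the appendices. They
do not use the continuity theorem of \cite{CNV}.

\subsection*{Notation}

The Euclidean norm of a vector is $|\cdot|$, and $\mathbb B(x,r)$ is the closed
Euclidean ball with center $x$ and radius $r$. For a signal $u$ on $[0,T]$ and
$1\le p\le\infty$, we write $\|u\|_p$ for its $L^p$ norm. The measure of
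$\{t:u(t)\ne0\}$ is $\|u\|_0$, and $\|u\|_0/T$ is the \emph{sparsity density}.

\section{Problem Formulation}\label{sec:form}

The plant is
\begin{equation}\label{eq:plant}
 \dot x(t)=Ax(t)+Bu(t),\qquad x(0)=\xi,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R$. A control must satisfy $\|u\|_\infty\le1$
and $x(T)=0$. The maximum hands-off control minimizes $\|u\|_0$ under these
conditions. The LASSO, EN and CLOT controls minimize the three functions in
\eqref{eq:three}, where $\lambda>0$.

\section{Discretization}\label{sec:disc}

As in \cite{CNV}, let $h=T/N$ and hold the control constant on each sampling
interval. We identify $u=(u_0,\dots,u_{N-1})\in Q\triangleq[-1,1]^N$ with the
corresponding step function, so that
\[
 \|u\|_1=h\sum_k|u_k|\ \le\ \|u\|_0=h\,\#\{k:u_k\neq0\}.
\]
The sampled states $x_k(u)=x(kh)$ satisfy
\[
 x_{k+1}=A_dx_k+B_du_k,\qquad A_d=e^{Ah},\quad B_d=\int_0^he^{At}B\,dt .
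\]
To express continuity, for $0<\eta\le2$ we put
\[
 Q_\eta\triangleq\{u\in Q:|u_{k+1}-u_k|\le\eta\text{ for }0\le k\le N-2\},
 \qquad \rho\triangleq h/\eta .
\]
Thus $\rho$ is the rise time of the control, and $h\le2\rho$. The choice
$\eta=\sqrt h$ is the rate in \cite{CNV}, the choice $\eta=Lh$ is a Lipschitz
bound, and $Q_2=Q$.

\section{Convex penalties with state constraints}\label{sec:state}

A \emph{constraint} is a product $X=X_1\times\dots\times X_N$ of closed convex
subsets of $\R^n$ with $X_N=\{0\}$. Its feasible set and its optimal values are
\[
 \U(X)\triangleq\{u\in Q:x_k(u)\in X_k,\ 1\le k\le N\},\qquad
 V_p(X)\triangleq\min_{u\in\U(X)}\|u\|_p\quad(p=0,1).
\]
The constraint of \cite{CNV} is $X_k=\mathbb B(0,\theta)$ for $k<N$.

We say that $X$ has \emph{margin} $\sigma>0$ if, for every $z$ with
$|z|\le\sigma$, there is $u\in Q$ such that
\[
 x_N(u)=z,\qquad \mathbb B(x_k(u),\sigma)\subset X_k\quad(1\le k<N).
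\]
This is a quantitative Slater condition. Suppose that $(A,B)$ is controllable
and that some control with $\|u\|_\infty<1$ steers \eqref{eq:plant} to the
origin with $\max_t|x(t)|<\theta$. Then the constraint of \cite{CNV} has a
margin independent of $h$ for all small $h$, by Lemma~\ref{lem:margin}.

A \emph{penalty} is a lower semicontinuous convex function
$J:\R^N\to\R\cup\{+\infty\}$. A \emph{$J$-control} for $X$ is any solution $\uh$
of
\[
 \underset{u}{\mathrm{minimize}}~~J(u)\quad\text{subject to}\quad u\in\U(X).
\]
(If $J=+\infty$ on $\U(X)$, every feasible control is a solution.) The
\emph{excess support} of $\uh$ is $\|\uh\|_0-V_0(X)$. The benchmark $V_0(X)$ is
not subject to any continuity requirement.

\section{Limiting behavior of the excess support}\label{sec:limit}

Let $m=\lceil\rho^{2/3}/h\rceil$, and define the \emph{sawtooth penalty} by
\begin{equation}\label{eq:saw}
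 w_k\triangleq1+\rho^{1/3}\,\frac{k\bmod m}{m},\qquad
 J_{\rm saw}(u)\triangleq
 \begin{cases}h\sum_kw_k|u_k|,&u\in Q_\eta,\\ +\infty,&\text{otherwise.}\end{cases}
\end{equation}
It does not depend on the plant, the initial state or the constraint. It is
minimized by a linear program if the $X_k$ are polyhedra, and by a second-order
cone program if they are balls. The weights play the role of the carrier in
pulse-width modulation, or of a dither \cite{ZS}, placed in the cost.

\begin{theorem}\label{thm:upper}
For all $A,B,T$ and $\sigma>0$ there are $C,\rho_0>0$ with the following
property. If $\rho\le\rho_0$ and $X$ has margin $\sigma$, then every
$J_{\rm saw}$-control $\uh$ for $X$ satisfies
\[
 \uh\in Q_\eta,\qquad \|\uh\|_0\le V_0(X)+C\rho^{1/3}.
\]
\end{theorem}

The next theorem shows that no other penalty has a better guarantee.

\begin{theorem}\label{thm:lower}
Let the plant be the double integrator $\dot p=v$, $\dot v=u$, and let $T=4$.
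There are an initial state $\xi$ and constants $\sigma,c,\rho_0>0$ with the
following property. Whenever $\rho\le\rho_0$, for every penalty $J$ there are a
constraint $X$ with margin $\sigma$ and a $J$-control $\uh$ for $X$ such that
\[
 \uh\notin Q_\eta\qquad\text{or}\qquad \|\uh\|_0>V_0(X)+c\rho^{1/3}.
\]
Each $X_k$ with $k<N$ is defined by at most two linear inequalities.
\end{theorem}

The proofs are given in Appendices~\ref{app:upper} and~\ref{app:lower}. The
reason for the cube root in Theorem~\ref{thm:lower} is as follows. If $J$ always
has excess support at most $\eps$, then a planar projection of one of its
sublevel sets has a boundary arc with slopes $O(\eps)$. A polygon with
$O(1/\eps)$ sides approximates this arc to within $O(\eps^3)$. On one side we find
a mixture of two $J$-controls that has many values far from $0$ and $\pm1$. A
suitable constraint then forces a $J$-control to follow the trajectory of this
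mixture to within $O(\eps^3)$. If $\eps^3$ is much smaller than the rise time, it
must copy those values too.

\begin{corollary}\label{cor:minimax}
For the data of Theorem~\ref{thm:lower}, let $G(h,\eta)$ be the infimum of the
numbers $g$ for which some penalty $J$ has all its $J$-controls in $Q_\eta$, with
excess support at most $g$, for all constraints with margin $\sigma$. Then
$G(h,\eta)=\Theta((h/\eta)^{1/3})$ as $h/\eta\to0$. In particular,
\[
 G(h,2)=\Theta(h^{1/3}),\qquad G(h,\sqrt h)=\Theta(h^{1/6}),\qquad
 G(h,Lh)=\Theta(L^{-1/3}),
\]
the last for large $L$, uniformly in $h\le2/L$.
\end{corollary}

This is immediate from the two theorems. For $\eta=2$ the loss is due to
convexity alone: in the worst case every penalty uses on the order of $N^{2/3}$
unnecessary nonzero samples. By contrast, without state constraints a vertex
solution of the LASSO linear program uses at most $n$.

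The lower bound also holds for Euclidean balls, if their centers may move.

\begin{corollary}\label{cor:balls}
If $J$ is finite on $Q_\eta$, then Theorem~\ref{thm:lower} holds, with smaller
constants $\sigma,c,\rho_0$, for constraints of the form $|x_k-r_k|\le\theta$,
$1\le k<N$. The centers $r_k$ and the radius $\theta$ may depend on $h$, $\eta$
and $J$.
\end{corollary}

\section{An example with a fixed ball constraint}\label{sec:example}

We now return to the constraint $|x_k|\le\theta$ and compare the sawtooth
penalty with LASSO, EN and CLOT.

\subsection{Details of the plant}

Let $T\ge20$, and put
\begin{equation}\label{eq:example}
 \beta=\theta=\frac1T,\qquad
 A=\begin{bmatrix}-1&0\\0&-\beta\end{bmatrix},\qquad
 B=\begin{bmatrix}1\\ \beta^2\end{bmatrix}.
\end{equation}
This plant is stable and normal. Define
\begin{equation}\label{eq:ref}
 \bar y(t)=(1-\beta)\min\{1,T-t\},\qquad
 \bar u=\theta(\dot{\bar y}+\bar y),\qquad
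 \xi=-\int_0^Te^{-At}B\bar u(t)\,dt .
\end{equation}
Then $\bar u$ steers $\xi$ to the origin, and the first component of its
trajectory is $\theta\bar y$.

\subsection{Comparison of sparsity densities}

Call a penalty \emph{symmetric} if it is real-valued, is invariant under
permutations of the samples, and strictly decreases whenever a nonzero sample is
replaced by zero. The penalties \eqref{eq:three} are symmetric for every
$\lambda$.

\begin{theorem}\label{thm:example}
Fix $T\ge20$, and consider \eqref{eq:example} and \eqref{eq:ref} with
$X_k=\mathbb B(0,\theta)$ for $k<N$. For all sufficiently small $h$, the
constraint has a margin independent of $h$, and $V_0(X)\le1+O(h)$. For these $h$
and every symmetric penalty $J$, every $J$-control satisfies
\[
 \|\uh\|_0\ge T-18 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:example}. Table~\ref{tab} combines this theorem
with Theorem~\ref{thm:upper}. It shows that the support of the CLOT control can
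be shortened by an arbitrarily large factor while successive values differ by at
most $\sqrt h$. It also shows that, under state constraints, the LASSO control is
not a reliable benchmark for sparsity.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
\textbf{Control}&\textbf{Sparsity density}\\ \hline
LASSO; EN and CLOT with any $\lambda$&$\ge1-18/T$\\ \hline
Sawtooth with $\eta=\sqrt h$&$\le1/T+O(h^{1/6})$\\ \hline
Maximum hands-off&$\le1/T+O(h)$\\ \hline
\end{tabular}
\caption{Bounds for the plant \eqref{eq:example}, with $T$ fixed and $h\to0$.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}

We have shown that, over time-varying convex state constraints with a fixed
margin, the best excess support that a convex penalty can guarantee is of order
$(h/\eta)^{1/3}$. A sawtooth-weighted $L^1$ norm gives this guarantee for every
single-input linear plant, and it cannot be improved for the double integrator.
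Symmetric penalties, including the CLOT norm, can keep the actuator on for almost
the whole horizon even under a fixed ball constraint.

The lower bound has two limits. It does not apply to methods that adapt the
penalty to the constraint or round the solution afterwards. It also uses
constraints that vary with time, and we do not know the optimal exponent if only
fixed balls centered at the origin are allowed. As in \cite{CNV}, the state
constraints are imposed at the sampling instants, and the number of switchings is
not penalized.

\appendix

\section{Preliminaries}\label{app:prelim}

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on
$A,B,T,\sigma$. We often average a control with $\|u\|_\infty\le1$ over each
sampling interval. This does not increase its $L^1$ or $L^\infty$ norm. It changes
the sampled states by $O(h)$, because $e^{At}B$ is Lipschitz on $[0,T]$.

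\subsection{Strict feasibility}

\begin{lemma}\label{lem:margin}
Let $(A,B)$ be controllable, let $\bar u$ with $\|\bar u\|_\infty<1$ steer $\xi$
to the origin along $\bar x$, and let $r>0$. There are $\sigma,h_0>0$ such that,
for $h\le h_0$, every constraint with $X_k\supset\mathbb B(\bar x(kh),r)$ for
$k<N$ has margin $\sigma$.
\end{lemma}

\begin{proof}
Put $g_k=h^{-1}A_d^{N-1-k}B_d$. The matrix $\Gamma=h\sum_kg_kg_k^\top$ tends to
the controllability Gramian, which is positive definite. For small $h$, the
correction $(g_k^\top\Gamma^{-1}d)_k$ therefore has size $O(|d|)$, and it moves
$x_N$ by $d$. Given $|z|\le\sigma$, average $\bar u$ and correct it so that
$x_N=z$. The result is bounded by $\|\bar u\|_\infty+O(\sigma+h)$, and
$|x_k-\bar x(kh)|=O(\sigma+h)$, with constants independent of $\sigma$. Now take
$\sigma$ and $h_0$ small.
\end{proof}

\subsection{Smoothing and multipliers}

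Put $R=\lceil2/\eta\rceil$, so that $Rh\le4\rho$.

\begin{lemma}\label{lem:smooth}
For every $u\in Q$ there is $\tilde u\in Q_\eta$ with $\|\tilde u\|_1\le\|u\|_1$
and $\max_k|x_k(\tilde u)-x_k(u)|\le C\rho$.
\end{lemma}

\begin{proof}
Take $\tilde u_k=R^{-1}\sum_{j=0}^{R-1}u_{k-j}$, with $u_j=0$ for $j<0$. Its
increments are at most $2/R\le\eta$, and its $L^1$ norm is no larger than that of
$u$. Its zero-state response is an average of copies of the zero-state response
of $u$, delayed by at most $Rh$. That response has Lipschitz constant $O(1)$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $X$ have margin $\sigma$, let $\rho$ be sufficiently small, and let
$F(u)=h\sum_kw_k|u_k|$ with $1\le w_k\le2$. Then $\U(X)\cap Q_\eta$ is nonempty.
If $F^*$ is the minimum of $F$ on this set, there are $\nu_1,\dots,\nu_N\in\R^n$
with $\sum_k|\nu_k|\le4T/\sigma$ such that
\begin{equation}\label{eq:mult}
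 F(u)\ge F^*+\sum_{k=1}^N\nu_k^\top(x_k(u)-y_k)
 \qquad\text{for all }u\in Q_\eta,\ y\in X.
\end{equation}
In particular,
\begin{equation}\label{eq:exact}
 F^*\le F(u)+\frac{4T}{\sigma}\max_k\dist(x_k(u),X_k)
 \qquad\text{for all }u\in Q_\eta .
\end{equation}
\end{lemma}

\begin{proof}
Write $x(u)=(x_k(u))_{k=1}^N$, and let $E$ be the unit ball of the norm
$\max_k|z_k|$ on $(\R^n)^N$. The set $D_\eta=x(Q_\eta)-X$ is closed and convex. The
margin and Lemma~\ref{lem:smooth} give
$\sigma E\subset D_2\subset D_\eta+C\rho E$. Comparing support functions, we obtain
$(\sigma/2)E\subset D_\eta$ as soon as $C\rho\le\sigma/2$. The convex function
\[
 \varphi(z)=\min\{F(u):u\in Q_\eta,\ x(u)-z\in X\}
\]
takes values in $[0,2T]$ on $D_\eta$. Hence it has a subgradient $\nu$ at $0$, and
$(\sigma/2)\sum_k|\nu_k|\le2T$. The subgradient inequality at $z=x(u)-y$ gives
\eqref{eq:mult}.
\end{proof}

\subsection{Rounding}

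The proof of the next lemma is the method of floating variables of B\'ar\'any and
Grinberg \cite{BG}.

\begin{lemma}\label{lem:round}
If $X$ has margin $\sigma$ and $h$ is small, then
$V_1(X)\le V_0(X)\le V_1(X)+Ch$.
\end{lemma}

\begin{proof}
The first inequality is clear. Given $u\in Q$, write $u_j=s_jt_j$ with $s_j=\pm1$
and $t_j\in[0,1]$, and put $a_j=(s_jA_d^{-j-1}B_d,\,h)\in\R^{n+1}$. For
$k=0,\dots,N-1$ in turn, do the following. While more than $n+1$ of
$t_0,\dots,t_k$ lie in $(0,1)$, move these variables along a linear dependence of
their vectors $a_j$ until one of them reaches $0$ or $1$.

A variable equal to $0$ or $1$ never moves again. After stage $k$, the sum
$\sum_{j\le k}t_ja_j$ has its original value, and at most $n+1$ of its terms
change later. The final control therefore has the same $L^1$ norm and terminal
state as $u$, and its other states differ from those of $u$ by at most $C_0h$.
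All but $n+1$ of its samples lie in $\{0,\pm1\}$.

Let $u'$ attain $V_1(X)$, and let $u''$ be the control given by the margin for
$z=0$. Apply the procedure to $u=(1-\gamma)u'+\gamma u''$, where
$\gamma=C_0h/\sigma$. Since $\mathbb B(x_k(u),C_0h)\subset X_k$ for $k<N$, the
result is feasible. Its support length is at most $V_1(X)+\gamma T+(n+1)h$.
\end{proof}

\section{Proof of the upper bound}\label{app:upper}

We prove Theorem~\ref{thm:upper}. Put $\eps=\rho^{1/3}\le1$, and apply
Lemma~\ref{lem:mult} with the weights \eqref{eq:saw}. It shows that
$\uh\in Q_\eta$ and $F(\uh)=F^*$. Smoothing a control that attains $V_1(X)$ and
inserting it in \eqref{eq:exact}, we get
\begin{equation}\label{eq:l1}
 \|\uh\|_1\le F^*\le(1+\eps)V_1(X)+C\rho\le V_0(X)+C\eps .
\end{equation}
It remains to count the samples of $\uh$ outside $\{0,\pm1\}$.

Taking $y=x(\uh)$ in \eqref{eq:mult}, we see that $\uh$ minimizes
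\begin{equation}\label{eq:lag}
 \sum_j(w_j|u_j|-q_ju_j),\qquad
 q_j\triangleq h^{-1}\sum_{k>j}\nu_k^\top A_d^{k-j-1}B_d,
\end{equation}
over $Q_\eta$. For fixed $k$, the sequence that equals $h^{-1}A_d^{k-j-1}B_d$ for
$j<k$ and zero for $j\ge k$ has total variation $O(1)$. Hence
\begin{equation}\label{eq:tv}
 \sum_j|q_{j+1}-q_j|\le C .
\end{equation}

Say that $j$ has \emph{type} $1$, $0$ or $-1$ if $q_j>w_j$, $|q_j|<w_j$ or
$q_j<-w_j$, respectively. The type, when defined, is the unique minimizer on
$[-1,1]$ of the $j$th term of \eqref{eq:lag}. We claim that if all indices $j$ with
$|j-k|<R$ have the same type $\tau$, then $\uh_k=\tau$. To see this, put
\[
 u_j=\operatorname{median}\{\tau-\eta|j-k|,\ \uh_j,\ \tau+\eta|j-k|\}.
\]
The three sequences have increments at most $\eta$, and so does their median. Also,
$u_j$ lies between $\uh_j$ and $\tau$, and $u_j=\uh_j$ for $|j-k|\ge R$. Thus
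$u\in Q_\eta$, and by convexity each term of \eqref{eq:lag} with $u_j\ne\uh_j$
strictly decreases. Therefore $u=\uh$, and $\uh_k=u_k=\tau$.

Now consider one period of the weights, that is, a block of indices on which
$\lfloor j/m\rfloor$ is constant. Let $\bar q$ be a value of $q$ in the block, and
let $\omega$ be the oscillation of $q$ there. The indices with
$w_j<|\bar q|-\omega$ form an initial segment of the block, of type
$\operatorname{sign}\bar q$. Those with $w_j>|\bar q|+\omega$ form a final segment,
of type $0$. As $w_j$ increases by $\eps/m$ at each step, at most
$2\omega m/\eps+1$ indices remain. By the claim, the block contains at most
$2\omega m/\eps+1+4R$ samples outside $\{0,\pm1\}$.

The oscillations of the blocks sum to at most $C$, by \eqref{eq:tv}. Since
$\eps^2\le mh\le3\eps^2$ and $h(1+4R)\le18\eps^3$, we conclude that
\[
 \|\uh\|_0-\|\uh\|_1\le\frac{Cmh}{\eps}+\Bigl(\frac{T}{mh}+1\Bigr)h(1+4R)=O(\eps).
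\]
Together with \eqref{eq:l1}, this proves the theorem. \qed

\section{Proof of the lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} and then Corollary~\ref{cor:balls}.

\subsection{The constraints}

Write $x=(p,v)$, and put $k_1=\lceil1/h\rceil$, $k_2=\lfloor2/h\rfloor$ and
$t_i=k_ih$. We use the cone
\[
 K\triangleq\{(p,v):p/4\le v\le4p\}\subset[0,\infty)^2 .
\]
The motion $\bar p(t)=10^{-3}t^3(4-t)^2$ starts and ends at the origin, and
$|\ddot{\bar p}|<1$ on $[0,4]$. On $[1,2]$ its state is in the interior of $K$,
since $\dot{\bar p}/\bar p\in[1/2,7/3]$ there. By Lemma~\ref{lem:margin}, for the
zero initial state and small $h$, the constraint that requires $x_k\in K$ for
$k_1\le k\le k_2$ has a margin, which we call $2\sigma$. Fix
\[
 a=\min\{\sigma/12,\,1/20\},\qquad\xi=(-2a,0).
\]

Call $X$ a \emph{test} if $X_k=\R^2$ for all $k<N$ outside $[k_1,k_2]$ and, for
$k_1\le k\le k_2$, the set $X_k$ is defined by at most two linear inequalities and
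contains $y_k+K$ for some $|y_k|\le10a$. Starting from $\xi$ instead of $0$
translates every state by $\xi$. Since $12a\le\sigma$, every test has margin
$\sigma$. A \emph{gate} $Y$ is a test with $X_{k_2}=Y$ and $X_k=\R^2$ for all other
$k<N$.

Put $\eps=c\rho^{1/3}$. The constants in $O(\cdot)$ below do not depend on
$J,h,\eta$ or $c$. The constant $c\le1$ is specified at the end of the proof, and
$\rho_0$ is chosen after it. Since $h\le2\rho$, we may assume that both $\eps$ and
$h/\eps$ are as small as we need.

Suppose, for a contradiction, that for every test every $J$-control lies in
$Q_\eta$ and has excess support at most $\eps$. By Lemma~\ref{lem:round}, each such
control has $\|\uh\|_0\le V_1(X)+2\eps$. Therefore
\begin{equation}\label{eq:good}
 \|\uh\|_1\le V_1(X)+2\eps,\qquad
 h\sum_k\dist(\uh_k,\Z)\le\|\uh\|_0-\|\uh\|_1\le2\eps .
\end{equation}

Write $x_{k_2}(u)=(P(u),W(u))$. If $x_N(u)=0$, the velocity goes from $0$ to $W(u)$
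and back, so $\|u\|_1\ge2W(u)$. Conversely, let $(p,v)$ belong to the rectangle
\[
 \mathcal R\triangleq[-15a/8,\,-a/8]\times[0.99a,\,1.01a].
\]
Take a pulse of height $1$ centered at $2-(p+2a)/v$ and a pulse of height $-1$
centered at $2-p/v$, both of width $v$. They lie in $(0,2)$ and $(2,4)$,
respectively, and give $x(2)=(p,v)$ and $x(4)=0$. Average this control over the
sampling intervals, and use \eqref{eq:exact} with $\eta=2$ and $w_k=1$. We find that
$V_1\le2v+O(h)$ for every gate that contains $(p,v)$. Thus every $J$-control for a
gate $Y$ satisfies
\begin{equation}\label{eq:gate}
 2W(\uh)\le\|\uh\|_1\le2v+3\eps\qquad\text{for all }(p,v)\in Y\cap\mathcal R .
\end{equation}

\subsection{A sublevel set is almost flat}

Let $u^\circ$ be a $J$-control for the gate $\{v\ge a\}$, and define the compact
convex sets
\[
 \Ss\triangleq\{u\in Q:x_N(u)=0,\ J(u)\le J(u^\circ)\},\qquad
 Z\triangleq x_{k_2}(\Ss)\subset\R^2 .
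\]
By the definition of a minimizer,
\begin{equation}\label{eq:prop}
 \text{if $\Ss$ meets $\U(X)$, then every $J$-control for $X$ lies in $\Ss$.}
\end{equation}
Any $u\in\Ss$ with $W(u)\ge a$ is a $J$-control for the gate $\{v\ge a\}$. By
\eqref{eq:gate}, it follows that $v\le a+3\eps/2$ on $Z$.

Put $p^\circ=P(u^\circ)$ and $\kappa=24\eps/a$, and tilt the gate:
\[
 Y_\pm\triangleq\{(p,v):v\ge a\mp\kappa(p-p^\circ)\}.
\]
We have $|P(u)|\le3$ for all $u\in Q$. For small $\eps$, both half-planes therefore
contain $(0,2a)+K$, and so they are gates. The control $u^\circ$ is feasible for
both. By \eqref{eq:prop}, their $J$-controls give points
$(p^\pm,v^\pm)\in Z\cap Y_\pm$, and $v^\pm\ge a-6\kappa$. The boundary point of
$Y_+$ with $p=-a/8$ lies in $\mathcal R$, so \eqref{eq:gate} gives
\[
 a-\kappa(p^+-p^\circ)\le v^+\le a-\kappa(-a/8-p^\circ)+3\eps/2 .
\]
Hence $p^+\ge-3a/16$. In the same way, the boundary point of $Y_-$ with $p=-15a/8$
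gives $p^-\le-29a/16$.

Let $f(p)=\max\{v:(p,v)\in Z\}$ be the upper boundary of $Z$. It is concave, and
the preceding bounds show that $f=a+O(\eps)$ on $[p^-,p^+]$. Its one-sided
derivatives are consequently $O(\eps)$ on the smaller interval
\[
 I\triangleq[-7a/4,\,-a/4].
\]
We record a consequence:
\begin{equation}\label{eq:depth}
 p\in I,\quad(p',v')\in K,\quad(p+p',v+v')\in Z
 \quad\Longrightarrow\quad v'\le2(f(p)-v).
\end{equation}
Indeed, for small $\eps$ we have
$v+v'\le f(p+p')\le f(p)+p'/8\le f(p)+v'/2$.

\subsection{A mixture with many fractional samples}

Put $M=\lfloor a/(600\eps)\rfloor$. We use a standard polygonal approximation of a
concave function; compare \cite{Rote}. Cut $I$ into $M$ equal parts. Divide an
interval of length $O(\eps)$ that contains the slopes of $f$ into $M$ equal parts
as well, and cut $I$ once more at a point where the monotone function $f'$ passes
each dividing level. This produces at most $2M$ intervals. Each has length
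$O(1/M)$, and $f'$ varies by $O(\eps/M)$ in its interior. On each of them,
\begin{equation}\label{eq:chord}
 f\text{ exceeds its chord by at most }O(\eps/M^2)=O(\eps^3).
\end{equation}

Let $p_0<p_1<\cdots$ be the endpoints of these intervals, and let $u^i$ be a
$J$-control for the gate $(p_i,f(p_i))+K$. By \eqref{eq:prop}, $u^i\in\Ss$. By
\eqref{eq:depth}, $x_{k_2}(u^i)=(p_i,f(p_i))$. This point is in $\mathcal R$, so
\eqref{eq:gate} gives
\begin{equation}\label{eq:ui}
 \|u^i\|_1\le2W(u^i)+3\eps=2a+O(\eps).
\end{equation}
In particular, the negative part of $u^i$ has integral at most $3\eps/2$ over
$[0,t_2]$.

Put $\mu_i=\int_{t_1}^{t_2}u^i\,dt$. From
\[
 p_i+2a=\int_0^{t_2}(t_2-t)u^i\,dt,\qquad\int_0^{t_2}u^i\,dt=a+O(\eps),
\]
we obtain $-p_i=\int_0^{t_2}tu^i\,dt+O(\eps)$. Splitting this integral at $t_1$, and
using the bound on the negative part, gives
\[
 \mu_i-O(\eps)\le-p_i\le a+\mu_i+O(\eps).
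\]
Thus $\mu_i\ge3a/4-O(\eps)$ at the left end of $I$, and $\mu_i\le a/4+O(\eps)$ at the
right end. These values differ by at least $a/3$, so for some $i$
\[
 |\mu_{i+1}-\mu_i|\ge\frac{a}{6M}\ge100\eps .
\]
Fix this $i$, and define
\[
 u^*\triangleq\tfrac13u^i+\tfrac23u^{i+1}\in\Ss .
\]

Let $b$ and $b'$ be obtained from $u^i$ and $u^{i+1}$ by rounding each sample to a
nearest integer. By \eqref{eq:good}, each rounding error has $L^1$ norm at most
$2\eps$. Hence $h\sum_{k_1\le k<k_2}|b_k-b'_k|\ge96\eps$, and $b_k\ne b'_k$ for at
least $48\eps/h$ indices in $[k_1,k_2)$. At these indices, $(b_k+2b'_k)/3$ has
distance $1/3$ from $\Z$. Moreover $\|u^*-(b+2b')/3\|_1\le2\eps$, so these two
vectors differ by more than $1/12$ in at most $24\eps/h$ places. We conclude that
\begin{equation}\label{eq:frac}
 \dist(u^*_k,\Z)\ge\tfrac14
 \quad\text{for at least $24\eps/h$ indices }k\in[k_1,k_2).
\end{equation}

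\subsection{Forcing a minimizer to follow the mixture}

We now turn an almost optimal control into a nearby exact minimizer of another
problem, in the spirit of the Br{\o}ndsted--Rockafellar theorem \cite{BR}. Take
\[
 X_k=x_k(u^*)+K\qquad(k_1\le k\le k_2),
\]
with $X_k=\R^2$ for the other $k<N$. By \eqref{eq:ui}, $\|u^*\|_1\le5a/2$. Hence
$|x_k(u^*)|\le10a$ for $k\le k_2$, and $X$ is a test. Let $\uh$ be a $J$-control
for it. Since $u^*\in\Ss$ is feasible, $\uh\in\Ss$.

Write $x_k(\uh)-x_k(u^*)=(p'_k,v'_k)\in K$ for $k_1\le k\le k_2$. The point
$x_{k_2}(u^*)$ lies on one of the chords in \eqref{eq:chord}, so \eqref{eq:depth}
gives $v'_{k_2}=O(\eps^3)$. Also, $p'_{k+1}-p'_k=h(v'_k+v'_{k+1})/2\ge0$. For
$k_1\le k\le k_2$ it follows that
\begin{equation}\label{eq:close}
 0\le v'_k\le4p'_k\le4p'_{k_2}\le16v'_{k_2}\le C_1\eps^3=C_1c^3\rho,
\end{equation}
where $C_1$ does not depend on $c$. Choose $c$ so that $C_1c^3<1/512$.

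Both $\uh$ and $u^*$ lie in $Q_\eta$, so $d=\uh-u^*$ has increments at most $2\eta$.
Suppose that $|d_k|>1/8$ for some $k\in[k_1,k_2)$, and put
$\ell=\lceil1/(32\eta)\rceil$. As $h\ell=O(\rho)$, there are $\ell$ consecutive
indices in $[k_1,k_2)$ that include $k$. On these indices $d$ has constant sign and
modulus at least $1/8-2\eta(\ell-1)\ge1/16$. Since $v'_{j+1}-v'_j=hd_j$, the
sequence $v'$ changes across them by at least $h\ell/16\ge\rho/512$. This
contradicts \eqref{eq:close}.

Thus $|d_k|\le1/8$ on $[k_1,k_2)$, and \eqref{eq:frac} yields
$h\sum_k\dist(\uh_k,\Z)\ge3\eps$. This contradicts \eqref{eq:good} and proves
Theorem~\ref{thm:lower}. \qed

\subsection{Euclidean balls}

To prove Corollary~\ref{cor:balls}, take $X$ and $\uh$ from
Theorem~\ref{thm:lower}, and put $\hat x_k=x_k(\uh)$. The convex function
$z\mapsto\min\{J(u):u\in Q,\ x(u)-z\in X\}$ is finite near $0$, because $J$ is finite
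on $Q_\eta$ and $(\sigma/2)E\subset D_\eta$, as in Lemma~\ref{lem:mult}. A
subgradient $\nu$ at $0$ satisfies
\[
 J(u)\ge J(\uh)+\sum_k\nu_k^\top(x_k(u)-y_k)\qquad(u\in Q,\ y\in X).
\]
Taking $u=\uh$ shows that
$X_k\subset H_k\triangleq\{x:\nu_k^\top(x-\hat x_k)\ge0\}$. Taking $y=\hat x$ shows
that $\uh$ is a $J$-control for every constraint $X'$ with
$\hat x_k\in X'_k\subset H_k$ for $k<N$.

Let $X'_k=\mathbb B(\hat x_k+\theta\nu_k/|\nu_k|,\theta)$ if $\nu_k\ne0$, and
$X'_k=\mathbb B(\hat x_k,\theta)$ otherwise. For large $\theta$, this ball contains
any given compact subset of the interior of $H_k$. Reachable states are bounded, so
$X'$ has margin $\sigma/2$ for large $\theta$. With $u'$ and $u''$ as in
Lemma~\ref{lem:round}, the control $(1-h)u'+hu''$ is also feasible for large
$\theta$. Hence $V_1(X')\le V_1(X)+Th$, and that lemma gives
$V_0(X')\le V_0(X)+O(h)$. The conclusion follows with $c/2$ in place of $c$. \qed

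\section{Proof of the bounds for the example}\label{app:example}

We prove Theorem~\ref{thm:example}.

\subsection{Feasible trajectories}

Write $x=(\theta y,\zeta)$, so that $u=\theta(\dot y+y)$. On any trajectory that ends
at the origin, integration by parts gives
\begin{equation}\label{eq:zeta}
 \zeta(t)=-\beta^2\int_t^Te^{\beta(s-t)}u(s)\,ds
 =\beta^2\theta\Bigl(y(t)-(1-\beta)\int_t^Te^{\beta(s-t)}y(s)\,ds\Bigr).
\end{equation}
The control \eqref{eq:ref} has $|\bar u|\le\theta$. Hence $\|\bar u\|_1\le1$ and
$|\bar\zeta|\le2\beta\theta$, and so
\[
 |\bar x|^2\le\theta^2\bigl((1-\beta)^2+4\beta^2\bigr)<\theta^2 .
\]
Lemma~\ref{lem:margin} now provides the margin. Averaging $\bar u$, and using
\eqref{eq:exact} and Lemma~\ref{lem:round}, we get $V_0(X)\le1+O(h)$.

For any $u\in\U(X)$, the function $y$ is monotone between sampling instants, so
$|y|\le1$ on $[0,T]$. By \eqref{eq:zeta} at $t=0$, the integral
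$\int_0^Te^{\beta s}y\,ds$ is determined by $\xi$. Therefore
\begin{equation}\label{eq:deficit}
 \int_0^T(1-y)\,ds\le\int_0^Te^{\beta s}(1-y)\,ds
 =\int_0^Te^{\beta s}(1-\bar y)\,ds\le\frac{3e}{2}<5 .
\end{equation}
For $t\le T-7$, the last integral in \eqref{eq:zeta} is thus at least $2$, and
\begin{equation}\label{eq:neg}
 \zeta(t)<0\qquad(0\le t\le T-7).
\end{equation}

\subsection{Karush--Kuhn--Tucker conditions}

Let $J$ be symmetric, and let $\uh$ be a $J$-control with states $x_k$. Slater's
condition holds. Hence there are $\pi_N\in\R^2$ and $\alpha_1,\dots,\alpha_{N-1}\ge0$,
with $\alpha_k=0$ unless $|x_k|=\theta$, such that $\uh$ minimizes
$J(u)-\sum_kq_ku_k$ over $Q$, where
\[
 q_k=B_d^\top\pi_{k+1},\qquad\pi_k=A_d^\top\pi_{k+1}-\alpha_kx_k .
\]
Compare $\uh$ with the controls obtained by setting one sample to zero and by
exchanging two samples. This gives
\begin{equation}\label{eq:order}
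 q_k\uh_k>0\ \text{ if }\uh_k\ne0,\qquad(q_i-q_j)(\uh_i-\uh_j)\ge0 .
\end{equation}
If $\alpha_k>0$, then $\theta^2=x_k^\top A_dx_{k-1}+\uh_{k-1}B_d^\top x_k$. As $A_d$ is
a strict contraction, we obtain
\begin{equation}\label{eq:touch}
 \alpha_k>0\quad\Longrightarrow\quad\uh_{k-1}B_d^\top x_k>0 .
\end{equation}
By \eqref{eq:order} and \eqref{eq:touch}, the number
\[
 \tilde q_{k-1}\triangleq B_d^\top A_d^\top\pi_{k+1}=q_{k-1}+\alpha_kB_d^\top x_k
\]
has the same sign as $q_{k-1}$, and its modulus is at least $|q_{k-1}|$.

\subsection{Counting the hands-off intervals}

We first show that a run of zeros cannot separate two samples of the same sign.
Suppose that $\uh_i=\dots=\uh_j=0$ and $\uh_{i-1},\uh_{j+1}>0$; for two negative
samples, replace $q$ by $-q$. By \eqref{eq:touch},
$\alpha_{i+1}=\dots=\alpha_{j+1}=0$. Hence $\tilde q_{i-1},q_i,\dots,q_{j+1}$ are the
values at $(i-1)h,\dots,(j+1)h$ of a function
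\[
 \psi(t)=c_1e^t+c_2e^{\beta t}.
\]
By \eqref{eq:order}, both end values are positive and at least $q_i$. Since
$e^{-\beta t}\psi$ is monotone, $\psi$ is positive on the whole interval. It attains
its minimum at an interior point. At that point
$\psi''=(1+\beta)\psi'-\beta\psi<0$, which is impossible.

Next we bound the number of sign changes. Let $b_2>0$ be the second entry of $B_d$,
and let $s_k$ be $b_2$ times the second entry of $\pi_{k+1}$. Then
\[
 \tilde q_{k-1}=e^{-h}q_k+(e^{-\beta h}-e^{-h})s_k,\qquad
 s_{k-1}=e^{-\beta h}s_k-\alpha_kb_2\zeta(kh).
\]
Put $k^*=\lfloor(T-7)/h\rfloor$. By \eqref{eq:neg}, $s_k\ge0$ implies $s_{k-1}\ge0$ for
$1\le k\le k^*$. Thus $\{0,\dots,k^*\}$ consists of an initial segment on which
$s_k\ge0$ and a final segment on which $s_k<0$; either may be empty. In the first
segment, $q_{k-1}<0$ implies $q_k<0$. In the second, $q_{k-1}>0$ implies $q_k>0$. By
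\eqref{eq:order}, the nonzero samples of $\uh$ change sign at most once in each
segment.

Each segment therefore contains at most three maximal runs of zeros: one at each end
and one at the sign change. On a run that starts at time $t_0$ and lasts for a time
$L$, we have $y(t)\le e^{-(t-t_0)}$. Such a run contributes at least $L-1$ to the first
integral in \eqref{eq:deficit}. The runs, at most six in number, thus last for at most
$5+6=11$ time units in total. The samples after $k^*$ occupy at most $7$ time units.
Hence $\|\uh\|_0\ge T-18$. \qed

\end{document}
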